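# How much memory does it take to remove noise from a finite-state source?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The output of a probabilistic automaton passes through a memoryless channel, and each letter is to be restored from the noisy letters around it. We determine how far the denoiser must look. Fix an invertible channel matrix with positive entries. For every stationary source with $n$ states, a window of radius $O((\log n/\epsilon)^2)$ comes within $\epsilon$ of the least possible mean squared error, with no mixing assumption. This is the square of the known bound for prediction. In the worst case, and for $\epsilon$ below a constant, it is tight up to a constant factor when $\epsilon\ge 1/\mathrm{polylog}\,n$, and up to a factor $O(\epsilon^{-\delta})$, for any $\delta>0$, when $\epsilon\ge n^{-c(\delta)}$. For Markov chains of order $\ell$, the worst-case radius at small constant accuracy is $\Theta(\ell^2)$. For a certain invertible channel with zero entries it is exponential in $\ell$.

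For a known positive invertible channel, it follows that every $n$-state source can be denoised to within any constant of the optimal error rate, from noisy samples alone, in time $n^{O(\log n)}$. Polynomial time at small constant accuracy would distinguish noisy parities of $d$ bits from random data in time $2^{O(\sqrt d)}$. We also show that a hypothesis with relative entropy rate $\epsilon$ gives excess mean squared error $\tilde O(\sqrt{\epsilon\log n})$.

## 1 Introduction

One reason to build a model of text, speech or DNA is to correct errors in it. Angluin and Csűrös [3] showed how to learn the variable memory Markov chains of Ron, Singer and Tishby [12] from a sample corrupted by a known channel, and they used the learned model to clean up English text. Their theorems measure the hypothesis by relative entropy, which describes how well it *predicts*. Their experiment asks how well it *denoises*. They chose a class with bounded memory because general probabilistic automata appear to be hard to learn [9]. This leaves a basic question: what memory length does noise removal itself require?

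For prediction the answer is known. Sharan, Kakade, Liang and Valiant [13] proved that for any hidden Markov model with $n$ states, the last $(\log n)/\epsilon$ letters give the law of the next one to within relative entropy $\epsilon$, hence to within squared error $O(\epsilon)$. They also proved that this order is necessary.

For denoising, the discrete universal denoiser of Weissman *et al.* [16] competes with the best rule that sees a window of given radius. It is asymptotically optimal for stationary sources, but that result does not say which radius is enough. The usual quantitative bounds depend on mixing or contraction coefficients [2, 6]. Hu *et al.* [7] justify local denoisers when conditional mutual information decays exponentially, and observe that locality breaks down near critical noise levels. Area theorems [10] give control on average over the noise rate, but not at the rate one is given. We know of no published bound on the radius in terms of the number of states alone.

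In this paper we show that the worst-case memory for denoising is the square of the memory for prediction, in both parameters and in the ranges given in Corollary 4.1. The reason is a competition between two quantities. The states at the two ends of a block of length $L$ carry $O(\log n)$ bits, while the amount of noise inside the block fluctuates by about $\sqrt L$ bits. The ends stop mattering only when the second quantity exceeds the first.

Section 2 fixes the model. Section 3 proves the upper bound, for invertible channels with positive entries. Section 4 proves the lower bounds for the same channels and shows that positivity cannot simply be dropped. Section 5 turns to learning when the channel is known. There we give a guarantee for the "learn, then correct" method of [3], and we nearly determine the time needed to denoise arbitrary finite-state sources at small constant accuracy, assuming that noisy parity is hard.

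## 2 Sources, noise and denoisers

### 2.1 Source and noise model

The alphabet is $\Sigma=\{0,\dots,m-1\}$, where $m\ge2$.

**Definition 2.1** *An $n$-state source is a stationary process $(q_i,X_i)_{i\in\mathbb Z}$, with $X_i\in\Sigma$ and $q_i$ in a set of at most $n$ states, in which the law of $(q_i,X_i)$ given the past depends only on $q_{i-1}$.*

This covers probabilistic finite automata and hidden Markov models started in a stationary distribution. A stationary Markov chain of order $\ell$ is an $m^\ell$-state source, and is an $\ell$-PFSA in the sense of [3]. We always take $n\ge2$.

The noisy letters $Y_i$ are drawn independently given the source, with $\mathbb P\{Y_i=y\mid X_i=x\}=N(x,y)$.

**Definition 2.2** *The $m\times m$ matrix $N$ is admissible if it is invertible and its least entry $\lambda$ is positive.*

The symmetric channel of [3], which replaces a letter by a random different one with probability $\nu$, is admissible whenever $0<\nu<1$ and $\nu\ne1-1/m$. Put $\zeta=\max_y\sum_x|N^{-1}(y,x)|$, so that $\|v\|_1\le\zeta\|vN\|_1$ for every row vector $v$. Unless stated otherwise, $N$ is fixed and admissible, and the positive constants $c$ and $C$ depend only on $N$.

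### 2.2 How good is a denoiser?

Let $\pi_k$ be the conditional law of $X_0$ given $Y_{-k},\dots,Y_k$, for $0\le k\le\infty$. Let $\mathbf 1_x$ be the indicator vector of the letter $x$. The least mean squared error and the least error rate attainable with radius $k$ are

$$\mathrm{mse}_k=\mathbb E\|\mathbf 1_{X_0}-\pi_k\|_2^2,\qquad \mathrm{err}_k=1-\mathbb E\max_x\pi_k(x).$$

The price of the finite window is

$$\Delta_k=\mathrm{mse}_k-\mathrm{mse}_\infty=\mathbb E\|\pi_\infty-\pi_k\|_2^2 .$$

It also controls the error rate:

$$\mathrm{err}_k-\mathrm{err}_\infty\le\mathbb E\|\pi_\infty-\pi_k\|_\infty\le\sqrt{\Delta_k}.\tag{1}$$

**Definition 2.3** *The denoising memory $K(n,\epsilon)$ is the least $k$ such that $\Delta_k\le\epsilon$ for every $n$-state source.*

**Notation — summary**

- $\log$, $\ln$: binary and natural logarithm
- $D$, $H$, $I$: relative entropy, entropy and mutual information, in bits in Section 4 and its lemmas, otherwise in nats
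- $h_2$: the binary entropy function
- $Y_{\setminus i}$: a finite string $Y$ without its $i$-th letter
- $P(X_i\mid\cdot)$: a conditional law, viewed as a row vector
- $|S|$: the number of values of a random variable $S$

## 3 A short window is enough

### 3.1 The value of side information

Let $S$ and $X=X_1\cdots X_L$ have any joint law, and let $Y$ be the noisy version of $X$.

**Lemma 3.1** $\displaystyle\sum_{i=1}^L I(S;Y_i\mid Y_{\setminus i})^2\le\frac{(\ln|S|+\sqrt2)^2}{\lambda}.$

PROOF. Put $v(s,y)=-\ln\mathbb P\{S=s\mid Y=y\}$. The probability that $v(S,Y)>\ln|S|+x$ is at most $e^{-x}$, so

$$\mathbb E\,v(S,Y)^2\le(\ln|S|+\sqrt2)^2.\tag{2}$$

Define

$$g_i=\frac{\mathrm I_{\{Y_i=0\}}}{N(X_i,0)}-1 .$$

Given $(S,X)$, these variables are independent, have mean zero, and have variance at most $1/\lambda$. In particular they are orthogonal. Let $Y^{i\to0}$ be $Y$ with its $i$-th letter replaced by 0. For every function $f$,

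$$\mathbb E[f(S,Y)\,g_i]=\mathbb E f(S,Y^{i\to0})-\mathbb E f(S,Y).\tag{3}$$

Take $f=v$. The last term is $H(S\mid Y)$. The term before it is the logarithmic loss of a forecast of $S$ that uses only $Y_{\setminus i}$, so it is at least $H(S\mid Y_{\setminus i})$. Hence $\mathbb E[vg_i]\ge I(S;Y_i\mid Y_{\setminus i})\ge0$. Bessel's inequality and (2) finish the proof. ∎

REMARK. Bessel's inequality is used in the same way to bound the total influence of a monotone Boolean function [11]. Playing a boundary effect against fluctuations in the bulk is the Imry–Ma idea from statistical physics, made rigorous by Aizenman and Wehr [1]. □

The next lemma passes from noisy letters to clean ones. For a law $p$ on $\Sigma$, let $p^y(x)=p(x)N(x,y)/(pN)(y)$ be the posterior after observing $y$.

**Lemma 3.2** *For all laws $p,q$ on $\Sigma$,*

$$\sum_y(pN)(y)\,\|p^y-q^y\|_1^2\le\frac{8\zeta^2}{\lambda}\,D(pN\,\|\,qN).$$

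PROOF. Let $a_y=\sum_x|p(x)-q(x)|N(x,y)$. Then $\|p^y-q^y\|_1\le2a_y/(pN)(y)$. Since $(pN)(y)\ge\lambda$ and $\sum_ya_y=\|p-q\|_1$, the left side is at most $(4/\lambda)\|p-q\|_1^2\le(4\zeta^2/\lambda)\|pN-qN\|_1^2$. Apply Pinsker's inequality. ∎

### 3.2 The radius of the window

**Theorem 3.1** *For an admissible channel, every $n$-state source satisfies*

$$\Delta_k\le\frac{16\zeta^2}{\lambda^{3/2}}\cdot\frac{1+\ln n}{\sqrt{k+1}}\qquad(k\ge0).$$

*Consequently $K(n,\epsilon)\le C(\ln n/\epsilon)^2$ for every $\epsilon>0$.*

PROOF. Let $Y=Y_1\cdots Y_L$, let $Y_{\mathbb Z}$ be the whole noisy sequence, and let $S=(q_0,q_L)$. Given $S$, the clean and noisy letters in positions $1,\dots,L$ are independent of all the others. For $1\le i\le L$ this gives

$$P(X_i\mid Y_{\mathbb Z})=\mathbb E\big[P(X_i\mid S,Y)\,\big|\,Y_{\mathbb Z}\big].$$

Use Jensen's inequality, and then Lemma 3.2 with $p=P(X_i\mid S,Y_{\setminus i})$ and $q=P(X_i\mid Y_{\setminus i})$:

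$$\mathbb E\|P(X_i\mid Y_{\mathbb Z})-P(X_i\mid Y)\|_2^2\le\mathbb E\|P(X_i\mid S,Y)-P(X_i\mid Y)\|_2^2\le\frac{8\zeta^2}{\lambda}I(S;Y_i\mid Y_{\setminus i}).$$

Since $|S|\le n^2$, Lemma 3.1 and the Cauchy–Schwarz inequality yield

$$\frac1L\sum_{i=1}^L\mathbb E\|P(X_i\mid Y_{\mathbb Z})-P(X_i\mid Y)\|_2^2\le\frac{16\zeta^2}{\lambda^{3/2}}\cdot\frac{1+\ln n}{\sqrt L}.\tag{4}$$

Take $L=k+1$. The window of radius $k$ around each $i$ contains the whole block, so every term of the sum is at least $\Delta_k$. ∎

REMARK. Lemma 3.1 needs only one output symbol that every input can produce. It therefore applies to erasures with probability $\alpha\in(0,1)$, where $I(S;Y_i\mid Y_{\setminus i})=(1-\alpha)I(S;X_i\mid Y_{\setminus i})$. The same proof bounds the excess logarithmic loss on an erased letter by $2(1+\ln n)/\big((1-\alpha)\sqrt{\alpha(k+1)}\big)$. □

## 4 A shorter window is not enough

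All our examples are *block sources*. We concatenate independent copies of a random block of length $T$ and shift the result by a uniform random phase. If a layered automaton with at most $w$ states per layer generates the block, the result is a $Tw$-state source.

In each example, the sequence of the $T$ single-letter laws has no nontrivial cyclic symmetry. By the law of large numbers and the invertibility of $N$, the infinite noisy sequence then determines the phase almost surely. We reveal the phase to the window denoiser too, which can only help it. Its excess loss becomes an average of $T$ nonnegative terms, one for each position in the block, so it suffices to bound some of these terms from below.

### 4.1 Chained parity checks

We need a code with little memory that sits at the edge of decodability. We use a form of random trellis code [15], analyzed by random binning as in [17].

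Let $(U_i,Y_i)$, $1\le i\le t=Bb$, be independent pairs. Each $U_i$ is uniform on an alphabet of two or three letters, and $Y_i$ is its output under a channel $V$ with finitely many outputs. Put $h=H(U_1\mid Y_1)$, and let $e_*$ be the least error in guessing $U_1$ from $Y_1$.

Cut $U$ into *segments* $U^1,\dots,U^B$ of length $b$. Regard them as vectors over $\mathbb F_2$, writing ternary letters with two bits. For an integer $r\ge hb$, let $M=(M_1,\dots,M_{B-1})$ consist of independent uniform binary matrices with $r$ rows. The *checks* are

$$Z_j=M_j\,(U^j,U^{j+1}),\qquad 1\le j<B.$$

Fix $A\ge B(r-hb)$. Call a pair $(u,y)$ *regular* if $\big|-\log P(u_J\mid y_J)-h|J|\big|\le A$ for every interval $J$ of positions. Let $\beta$ be the probability that $(U,Y)$ is not regular, and put $\omega=B^22^{3A+3-r}$.

**Lemma 4.1**

*(a) $U$ can be recovered from $(M,Z,Y,U^1,U^B)$ with error probability at most $\beta+\omega$.*

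*(b) For each $i$, every guess of $U_i$ from $(M,Z,Y)$ has error probability at least $e_*-\beta-\sqrt\omega$.*

(Proof in Appendix.)

When $\beta$ and $\omega$ are small, the checks are thus useless until the two end segments are revealed, and then they determine everything.

For binary inputs we use the following *standard parameters*. Given $h_0,\eta\in(0,1)$, take

$$A=h_0b/6,\qquad B=\lfloor c_1b\rfloor,\qquad hb\le r\le hb+2,$$

where $c_1=c_1(h_0,\eta)$ is small enough that $2B\le A$ and $40t/A^2\le\eta/2$. By (2), the variance of $-\log P(U_1\mid Y_1)$ is below 10. Kolmogorov's maximal inequality, at level $A/2$, gives $\beta\le\eta/2$ for every $V$. If $h\ge h_0$, then $\omega\le8b^22^{-h_0b/2}$. Therefore

$$\beta+\omega\le\beta+\sqrt\omega\le\eta\qquad\text{whenever } h\ge h_0\text{ and }b\ge b_0(h_0,\eta).\tag{5}$$

### 4.2 Markov chains of order $\ell$

**Theorem 4.1**

*(a) For every admissible channel there is $c>0$ such that, for all large $\ell$, some stationary Markov chain of order $\ell$ has $\mathrm{err}_k-\mathrm{err}_\infty\ge c$ for all $k\le c\ell^2$.*

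*(b) For the symmetric channel with $m=3$ and $\nu=1$, which is invertible but not admissible, the same holds for all $k\le2^{c\ell}$.*

PROOF. (a) Let $V$ be $N$ restricted to the inputs 0 and 1. Then $0<h<1$ and $e_*>0$. Use the standard parameters with $h_0=h$, $\eta=e_*/4$ and $b=\lfloor(\ell-6)/8\rfloor$.

For fixed $(M,z)$, draw $U$ uniformly from the strings with checks $z$. Each check involves only two adjacent segments, so $U^1,\dots,U^B$ is a Markov chain. Form $3B$ *payloads*: first $B$ copies of $U^1$, then $U^1,\dots,U^B$, then $B$ copies of $U^B$.

Write each payload in a *frame* of length $F=4b+3$. A frame consists of 110, the frame's number in $b$ bits, and the payload, with a 0 inserted after every letter of the number and of the payload. The $3B$ frames form the block.

Two adjacent nonzero letters occur only at the start of a frame. The last $2F$ letters therefore reveal the current position, the last complete frame and the unfinished one. These determine the law of the next letter, so the source has order $2F\le\ell$. The frame numbers exclude cyclic symmetries.

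Now draw $(M,z)$ from the law of $(M,Z)$, and let $k=\lfloor B/4\rfloor F$. Consider a payload letter of $U^j$ with $B/4<j\le3B/4$. For large $b$, such letters fill at least $1/45$ of the block.

The window around this letter lies within the middle $B$ frames. By Lemma 4.1(b) and (5), the window denoiser errs with probability at least $e_*-\eta$. The unrestricted denoiser recovers $U^1$ and $U^B$ from their copies, except with probability $O(be^{-cB})$. By Lemma 4.1(a), it errs with probability at most $\eta+o(1)$.

For large $b$, the mean of $\mathrm{err}_k-\mathrm{err}_\infty$ over $(M,z)$ is therefore at least $e_*/180$. Fix a pair that attains the mean. Finally, $k=\Omega(\ell^2)$, and smaller windows do no better.

(b) Use the same source with ternary $U$ and $V=N$. Given $Y_i$, the letter $U_i$ is uniform on the other two letters. So $h=1$ and $e_*=1/2$, and with $r=b$ and $A=0$ we have $\beta=0$. We may now take $B=\lfloor2^{b/4}\rfloor$, since then $\omega\le8\cdot2^{-b/2}$. The rest of the proof is unchanged. ∎

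By Theorem 3.1 and (1), the order $\ell^2$ in part (a) is exact. In part (b) the amount of noise does not fluctuate at all, and the quadratic law fails.

### 4.3 Dependence on the accuracy

**Theorem 4.2** *For every admissible channel there is $C\ge3$ such that, for every integer $d\ge1$,*

$$K(n,\epsilon)\ge C^{-d}\Big(\frac{\ln n}{\epsilon}\Big)^2\qquad\text{whenever}\qquad C^d\le\frac1\epsilon\le\Big(\frac{\ln n}{Cd}\Big)^d.$$

**Corollary 4.1** *Let the channel be admissible, with $C$ as above.*

*(a) For each fixed $\alpha>0$ and all large $n$, we have $K(n,\epsilon)=\Theta((\ln n/\epsilon)^2)$ uniformly for $(\ln n)^{-\alpha}\le\epsilon\le1/C$.*

*(b) For each $\delta\in(0,1/2]$ there is $c_\delta>0$ such that $K(n,\epsilon)\ge C^{-1}(\ln n)^2\epsilon^{-2+\delta}$ for $n^{-c_\delta}\le\epsilon\le C^{-2}$.*

PROOF. For (a), combine Theorem 3.1 with Theorem 4.2, using the least $d$ such that $1/\epsilon\le(\ln n)^{d/2}$. This $d$ is at most $\lceil2\alpha\rceil$.

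For (b), take $d=\lceil\delta\ln(1/\epsilon)/\ln C\rceil$. Then $C^d\le C\epsilon^{-\delta}\le1/\epsilon$, so $d\le c_\delta\ln n$. Also $\epsilon^{-1/d}\le C^{1/\delta}$. Hence $c_\delta=C^{-1-1/\delta}$ works. ∎

To prove the theorem we hide a secret in a string, so that it passes from readable to unreadable over a very short range of noise rates. One layer of chained checks gives a range of order $1/\log n$. To go further we treat the whole construction as a new channel and repeat it. Recursive sharpening of a threshold goes back to Valiant [14], and was used for branching programs by Brody and Verbin [5].

An *encoder* of length $t$ and width $w$ is a layered probabilistic automaton with at most $w$ states per layer. A secret selects its initial state, and each of its $t$ transitions emits a bit. For a channel $V$ with binary input, let $J(V)$ be the mutual information between a uniform input and its output.

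**Lemma 4.2** *There are absolute constants $c_1\in(0,1)$, $C_1$ and $b_0$ with the following property. Let $b\ge b_0$ and $1\le\kappa\le b$. Let $V_-,V_+$ be channels with binary input and finitely many outputs such that*

$$J(V_-)+C_1/b\le J(V_+)\le3/4.$$

*Then there is an encoder of length $t(b)=b\lfloor c_1b\rfloor$ and width $2^{3b}$ for a uniform secret $S\in\{0,1\}^\kappa$, whose outputs $Y_\pm$ through $V_\pm$ satisfy $I(S;Y_-)\le\kappa/4$ and $I(S;Y_+)\ge3\kappa/4$.*

(Proof in Appendix.)

The channel $N$ is fixed, but the source can add noise of its own. For $\theta\in[1/4,1/2]$, let $V_\theta$ flip its input bit with probability $(1-\theta)/2$ and then apply $N$.

**Lemma 4.3** *Let $S$ and $W\in\{0,1\}^L$ have any joint law, with $|S|$ finite. Pass $W$ through $V_\theta$. Call the string after the flips $X$ and the final output $Y$. Then*

$$\frac{d}{d\theta}I(S;Y)\le C\sum_{i=1}^L\mathbb E\|P(X_i\mid S,Y)-P(X_i\mid Y)\|_2^2.$$

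(Proof in Appendix.)

PROOF OF THEOREM 4.2. Let $a$ and $b$ be integers above a sufficiently large constant that depends only on $N$. We build a source with at most $2^{5(da+b)}$ states such that

$$\Delta_k\ge(c/a)^d\qquad\text{for all }k\le(ca)^{2d}b^2,\tag{6}$$

where $0<c<1$.

*Step 1: sharpening.* Rows 0 and 1 of $N$ differ, so $J(V_\theta)$ is strictly increasing in $\theta$, by the strict concavity of entropy. It is at most $1-h_2(1/4)<1/2$. Put

$$\gamma=J(V_{1/2})-J(V_{1/4})\in(0,1/2),\qquad R(a)=\lfloor\gamma a/C_1\rfloor.$$

For $j=0,\dots,d$ we construct an encoder $E_j$ for one bit, of length $t(a)^j$ and width $2^{3aj}$, and an interval $\Theta_j\subseteq[1/4,1/2]$ of length at most $R(a)^{-j}$. Let $J_j(\theta)$ be the value of $J$ for the channel "$E_j$ followed by $V_\theta$". We maintain two properties:

- $J_j\le3/4$ throughout $\Theta_j$;
- $J_j$ is larger by at least $\gamma$ at the right end of $\Theta_j$ than at the left end.

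Start with the identity encoder and $\Theta_0=[1/4,1/2]$. Given $E_j$, split $\Theta_j$ into $R(a)$ equal parts. Across one of them, $J_j$ gains at least $\gamma/R(a)\ge C_1/a$. Apply Lemma 4.2, with parameter $a$ and $\kappa=1$, to the channels at the two ends of this part.

Let $E_{j+1}$ run the resulting encoder and encode each emitted bit afresh by $E_j$. Lengths multiply. Widths multiply too, since only one copy of $E_j$ is active at a time. The continuous function $J_{j+1}$ is at most $1/4$ at the left end of the part and at least $3/4$ at the right end. Let $\Theta_{j+1}$ run from that left end to the first point where $J_{j+1}=3/4$. Both properties are preserved.

*Step 2: a long secret.* Perform the step once more on $E_d$, now with $R(b)$ parts, parameter $b$ and $\kappa=b$. We obtain an encoder for a $b$-bit secret $S$, of width $2^{3(da+b)}$ and length $L=t(a)^dt(b)$. Here

$$(c_1a/2)^{2d}b^2\le L\le a^{2d}b^2.$$

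The information $I(S;Y)$ gains at least $b/2$ over an interval of length at most $R(a)^{-d}R(b)^{-1}$. By the mean value theorem, its derivative at some $\theta$ is at least $bR(a)^dR(b)/2$. Fix this $\theta$. Lemma 4.3 gives, for a constant $c_2>0$,

$$\frac1L\sum_{i=1}^L\mathbb E\|P(X_i\mid S,Y)-P(X_i\mid Y)\|_2^2\ge(c_2/a)^d.\tag{7}$$

*Step 3: the source.* Draw $S$, encode it and apply the flips to obtain $X$. The block is

$$X,\qquad0^L,\qquad S\text{ repeated }L/b\text{ times},\qquad0^{4L}.$$

The last run of zeros covers more than half of the block, which excludes cyclic symmetries. The number of states is at most $7L\cdot2^b\cdot2^{3(da+b)}\le2^{5(da+b)}$.

A window of radius at most $L$ around a letter of $X$ sees only letters of $Y$ and noisy zeros. It can do no better than $P(X_i\mid Y)$.

The unrestricted denoiser can read $S$ from its copies and then use $P(X_i\mid S,Y)$. It misreads $S$ with probability at most $be^{-\Omega(L/b)}\le be^{-\Omega(a^db)}$, which is below $(c_2/a)^d/4$. A misreading costs at most 2 in squared error.

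The left side of (7) is the average gain in squared error from knowing $S$, and $X$ fills one seventh of the block. Thus $\Delta_k\ge(c_2/a)^d/14$ for $k\le L$, which proves (6).

*Step 4: parameters.* With $c$ as in (6), take $a=\lfloor c\epsilon^{-1/d}/2\rfloor$ and $b=\lfloor(\log n)/10\rfloor$. If $C$ is large, the hypotheses make $a$ and $b$ large enough and give $da\le(\log n)/10$. The source then has at most $n$ states, and $(c/a)^d>\epsilon$. Hence

$$K(n,\epsilon)>(ca)^{2d}b^2\ge(c^2/4)^{2d}b^2/\epsilon^2\ge C^{-d}(\ln n/\epsilon)^2.\qquad∎$$

## 5 Learning to remove noise

In this section the channel is admissible and known, and the source is unknown.

### 5.1 Denoising with a good hypothesis

Following [3, 12], a hypothesis is *$\epsilon$-good* if, for every $L$, the relative entropy of the source with respect to the hypothesis on strings of length $L$ is below $\epsilon L$. This concerns forecasts from one side only. The next lemma converts it into a statement about posteriors from both sides.

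**Lemma 5.1** *For all laws $P,Q$ on $\Sigma^L$, $L\ge2$,*

$$\sum_{i=1}^L\mathbb E_P\|P(X_i\mid Y)-Q(X_i\mid Y)\|_2^2\le C\big(1+D(P\|Q)\big)\sqrt{L\ln L}.$$

(Proof in Appendix.)

**Theorem 5.1** *Suppose a hypothesis is $\epsilon$-good for an $n$-state source, where $0<\epsilon\le1$. Cut the noisy sequence into blocks of length $L=\lceil2\ln n/\epsilon\rceil$. For each letter, compute its posterior given its block under the hypothesis. The average mean squared error is at most $\mathrm{mse}_\infty+\xi$, where*

$$\xi=C\sqrt{\epsilon\ln n\,\ln L}.$$

*Choosing the most probable letter gives error rate at most $\mathrm{err}_\infty+\sqrt{2\xi}$.*

PROOF. By orthogonality, the excess mean squared error is the left side of (4) plus $1/L$ times the left side of Lemma 5.1. This is $O\big(\ln n/\sqrt L+(1+\epsilon L)\sqrt{\ln L/L}\big)$, which is at most $\xi$. Maximizing an estimate $\hat\pi$ in place of $\pi_\infty$ increases the conditional error probability by at most $\sqrt2\,\|\hat\pi-\pi_\infty\|_2$. ∎

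REMARK. For a stationary $\ell$-PFSA, the algorithm of [3, Theorem 3.6] finds an $\epsilon$-good hypothesis from noisy strings, with probability $1-\delta$, in time $2^{O(\ell)}\mathrm{poly}(1/\epsilon,1/\delta)$. By Theorem 5.1, that algorithm followed by the forward–backward procedure comes within $\epsilon$ of the optimal error rate at a cost of the same form. (The experiment in [3] used the most probable state sequence, whereas we decide letter by letter.) By Theorem 4.1, a full table of two-sided contexts needs $2^{\Omega(\ell^2)}$ entries in the worst case to reach small constant accuracy. □

### 5.2 Running time and sample size for arbitrary sources

General automata can be denoised without being learned.

**Theorem 5.2** *For every $n$-state source and $0<\epsilon<1$, a rule with expected error rate at most $\mathrm{err}_\infty+\epsilon$ can be computed from independent noisy strings of length $O(\epsilon^{-4}\log^2n)$. The sample size and running time are $n^{O(\epsilon^{-4}\log n)}$.*

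PROOF. By Theorem 3.1 and (1), some $k=O(\epsilon^{-4}\log^2n)$ gives $\mathrm{err}_k\le\mathrm{err}_\infty+\epsilon/2$ for all these sources. We use the rule of [16]. If $P^*$ is the law of the noisy window, then

$$\mathbb P\{X_0=x,\ Y_{-k}\cdots Y_k=y\}=N(x,y_0)\sum_{\sigma\in\Sigma}P^*(y^{0\to\sigma})\,N^{-1}(\sigma,x).$$

Replace $P^*$ by the empirical law of $s$ sample strings. The resulting table has expected $L_1$ error at most $\zeta\sqrt{m^{2k+1}/s}$. Maximizing it over $x$ loses at most this error, so $s=\lceil4\zeta^2m^{2k+1}/\epsilon^2\rceil$ suffices. ∎

At constant accuracy, prediction takes polynomial time [13]. We now show that the extra logarithm in the exponent is unlikely to be removable.

A *noisy parity sample* of dimension $d$ and rate $\tau$ is a pair $(x,\langle s,x\rangle+e)$ over $\mathbb F_2$. Here $x\in\mathbb F_2^d$ is uniform, $e=1$ with probability $\tau$, and the uniform secret $s$ is shared by all samples.

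**Theorem 5.3** *Fix an admissible channel with rational entries and a rational $\tau\in(0,1/2)$. There is $\epsilon_0>0$ with the following property. Suppose an algorithm is given $n$, independent clean training strings of any lengths it chooses, and a window of its choice from a noisy test sequence. Suppose it runs in time $T(n)$ and, for every $n$-state source, guesses $X_0$ with error probability at most $\mathrm{err}_\infty+\epsilon_0$. Then noisy parity samples of dimension $d$ and rate $\tau$ can be distinguished from uniform ones, with advantage $\Omega(d^{-1/2})$, in time $T(2^{O(\sqrt d)})\,\mathrm{poly}(d)$.*

PROOF. As in [9, 13], the source emits noisy parities. The new point is that $O(\sqrt d)$ of them decide whether $\Omega(d)$ other letters can be corrected.

Let $V$, $h$ and $e_*$ be as in Theorem 4.1(a). Put

$$C_\tau=\lceil4/(1/2-\tau)^2\rceil,\qquad\varphi=\frac1{3(1+C_\tau)},\qquad\eta=\epsilon_0=\varphi e_*/8.$$

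Use the standard parameters with $h_0=h$, and draw $(M,z)$ from the law of $(M,Z)$. The strings with checks $z$ form an affine space $\mathcal A$ of dimension at least $(1-h)t-2B$. Choose $b=\Theta(\sqrt d)$ so that this is at least $d$, and put $\kappa=C_\tau b$.

A block consists of a uniform $U\in\mathcal A$, then $B$ copies of a label $w\in\mathbb F_2^\kappa$, then $2(1+C_\tau)t$ zeros. The zeros exclude cyclic symmetries, and $U$ fills a fraction $\varphi$ of the block. We consider two kinds of label.

*Uniform labels.* Given $(M,z)$ and the phase, the training strings and the rest of the test sequence are independent of the test block's $U$ and its noisy version. By Lemma 4.1(b), any algorithm errs with probability at least $\varphi(e_*-\eta)\ge7\varphi e_*/8$.

*Parity labels.* Here $w=GU+e$, where $G$ is a uniform $\kappa\times t$ matrix shared by all blocks and $e$ has independent entries of rate $\tau$. For fixed $(M,z,G)$ the source has $n=2^{O(b)}$ states. It need only store its position, the last $2b$ letters, and either the partial sums of $GU$ or the label.

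An unrestricted denoiser reads $w$ from its copies with probability $1-o(1)$. It then runs the decoder of Lemma 4.1(a) with all $2^{2b}$ values of the end segments. The resulting list does not depend on $G$, and contains $U$ with probability at least $1-\eta$. The denoiser selects the entry $u$ for which $Gu$ is closest to $w$.

For $u\ne U$ the vector $Gu-w$ is uniform. By Hoeffding's inequality at the threshold $(1/4+\tau/2)\kappa$, the selection adds at most

$$(2^{2b}+1)\,e^{-\kappa(1/2-\tau)^2/2}=o(1)$$

to the failure probability. So the mean of $\mathrm{err}_\infty$ is at most $\eta+o(1)$, and the assumed algorithm errs with probability at most $\varphi e_*/4+o(1)$.

*The reduction.* Suppose we receive pairs $(x,v)$, where $v\in\mathbb F_2^\kappa$ either is uniform or consists of noisy parities of $x$ under $\kappa$ independent secrets. Find free coordinates for $\mathcal A$ by Gaussian elimination, and draw one uniform $\kappa\times t$ matrix $G'$. For each pair, put $x$ in the first $d$ free coordinates of $U$, fill the other free coordinates at random, and set $w=v+G'U$. This produces blocks of exactly the first or the second kind.

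From these blocks we build the training strings and the test sequence. We know $X_0$, so we can check the algorithm's guess. This distinguishes the two cases with constant advantage. A hybrid argument over the $\kappa$ labels gives advantage $\Omega(1/\kappa)$ for a single secret. ∎

REMARK. The best known running time for noisy parity is $2^{O(d/\log d)}$ [4]. A polynomial time denoiser would give $2^{O(\sqrt d)}$. Even time $n^{(\log n)^{1-\delta}}$, for a fixed $0<\delta<1$, would give $2^{O(d^{1-\delta/2})}$. □

## 6 Conclusion

For a fixed invertible channel with positive entries, we have obtained the following.

- The denoising memory of $n$-state sources, in mean squared error, is $O((\log n/\epsilon)^2)$, and neither exponent can be lowered.
- Markov chains of order $\ell$ need radius $\Theta(\ell^2)$ in the worst case at small constant accuracy.
- If the channel is known, a good hypothesis gives a good denoiser.
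- If the channel is known, constant accuracy is attainable for all $n$-state sources in time $n^{O(\log n)}$. For small constants this is nearly optimal, unless noisy parity has much faster algorithms than those known.

Several questions remain.

- Inequality (1) gives radius $O(\epsilon^{-4}\log^2n)$ for excess *error rate* $\epsilon$. What is the right power of $\epsilon$ for this loss?
- Which channels with zero entries obey the quadratic law?
- Can suffix automata with $n$ states be denoised to constant accuracy, from noisy data, in time polynomial in $n$ whatever their depth?

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, **130:**489–528, 1990.

[2] K. Akman, J. Feldman Starosta, N. Saldi and S. Yüksel. When can optimally trained transformers achieve near-lossless token prediction for non-Markovian data? arXiv:2610.41038, 2026.

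[3] D. Angluin and M. Csűrös. Learning Markov chains with variable memory length from noisy output. *COLT 97*, 1997.

[4] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, **50:**506–519, 2003.

[5] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS 2010*, 2010.

[6] O. Cappé, E. Moulines and T. Rydén. *Inference in Hidden Markov Models.* Springer, New York, 2005.

[7] F. Hu, G. Liu, Y. F. Zhang and X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614, 2025.

[8] R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC 89*, 12–24, 1989.

[9] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC 94*, 273–282, 1994.

[10] C. Méasson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, **54:**5277–5307, 2008.

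[11] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[12] D. Ron, Y. Singer and N. Tishby. The power of amnesia: learning probabilistic automata with variable memory length. *Machine Learning*, **25:**117–149, 1996.

[13] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC 2018*; arXiv:1612.02526.

[14] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, **5:**363–366, 1984.

[15] A. J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, **13:**260–269, 1967.

[16] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger. Universal discrete denoising: known channel. *IEEE Transactions on Information Theory*, **51:**5–28, 2005.

[17] M. H. Yassaee, M. R. Aref and A. Gohari. Achievability proof via output statistics of random binning. *IEEE Transactions on Information Theory*, **60:**6760–6786, 2014.

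## Appendix — proofs of the technical lemmas

PROOF OF LEMMA 4.1. (a) The decoder returns any $u$ that has the given end segments and checks and for which $(u,Y)$ is regular. Fix a regular value of $(U,Y)$, and suppose that some $u\ne U$ also qualifies.

Take a maximal run $J$ of consecutive segments on which $u$ and $U$ differ, and say it has $s$ segments. It contains neither end segment. Replacing $U_J$ by $u_J$ therefore changes the arguments of exactly $s+1$ checks, without changing their values.

For fixed $J$ and $u_J$, this has probability $2^{-(s+1)r}$ over $M$. Regularity leaves at most $2^{hsb+A}$ choices for $u_J$, and there are at most $B^2$ runs. The total probability is at most $B^22^{A-r}\le\omega$.

(b) We may assume $\omega<1$. Condition on $Y=y$ and on $U_i$. Let $\mu$ be the conditional law of $U$ restricted to the strings $u$ with $(u,y)$ regular, and let $|\mu|$ be its total mass. Let $\mu_M$ be its image under the checks, and let $\upsilon$ be the uniform law on their $2^{(B-1)r}$ values. Then

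$$\mathbb E_M\,2^{(B-1)r}\|\mu_M\|_2^2=\sum_{u,u'}\mu(u)\mu(u')\,2^{r\rho(u,u')},$$

where $\rho(u,u')$ counts the $j$ for which $u$ and $u'$ agree on both segments $j$ and $j+1$.

Fix $u$, and group the strings $u'$ by the set $E$ of segments on which they agree with $u$. The terms with $E=\emptyset$ contribute at most $|\mu|^2$ in all. If $E$ consists of maximal runs of $s_1,\dots,s_p$ segments, then $\rho=\sum_j(s_j-1)$. By regularity, the mass of this group is at most

$$\frac{P(u_E\mid y_E)}{P(u_i\mid y_i)}\le2^{h+A}\prod_{j=1}^p2^{A-hbs_j}.$$

Each run thus contributes a factor $2^{A-r+s_j(r-hb)}\le2^{2A-r}$. At most $B^{2p}$ sets have $p$ runs, and $h\le2$. So the nonempty sets contribute at most

$$2^{2+A}\sum_{p\ge1}\big(B^22^{2A-r}\big)^p\le\omega.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_M\big\|\mu_M-|\mu|\upsilon\big\|_1\le\Big(\mathbb E_M\,2^{(B-1)r}\|\mu_M\|_2^2-|\mu|^2\Big)^{1/2}\le\sqrt\omega.$$

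The discarded mass $1-|\mu|$ has mean $\beta$. Hence $(M,Y,U_i,Z)$ is within total variation distance $\beta+\sqrt\omega$ of the same tuple with $Z$ replaced by an independent uniform string. For that tuple, every guess errs with probability at least $e_*$. ∎

PROOF OF LEMMA 4.2. Put $h_\pm=1-J(V_\pm)$, so that $h_+\ge1/4$. Use the standard parameters for $V_+$ with $h_0=1/4$ and $\eta=1/100$. This fixes $c_1$. Set $C_1=12/c_1$. For large $b$,

$$(h_--h_+)t\ge C_1B\ge6b.$$

The string $\bar Z=(Z,U^1,U^B)$ has at most $h_+t+3b$ bits. Let $S=GU$, where $G$ is an independent uniform $\kappa\times t$ binary matrix. By Lemma 4.1(a) and (5), $S$ can be recovered from $(M,G,\bar Z,Y_+)$ with error at most $\eta$.

For secrecy we repeat the proof of the leftover hash lemma [8]. Fix $M$ and $Y_-$. Restrict the posterior of $U$ to the strings of probability at most $2^{A-h_-t}$. By the bound on $\beta$ for $V_-$, this discards mass at most $\eta/2$ on average. Split the rest into measures $\mu_z$ according to the value $z$ of $\bar Z$.

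Two distinct strings collide under $G$ with probability $2^{-\kappa}$. So, with $\upsilon$ uniform on $\{0,1\}^\kappa$ and $G\mu_z$ the image of $\mu_z$,

$$\sum_z\mathbb E_G\big\|G\mu_z-|\mu_z|\upsilon\big\|_1\le\sum_z\big(2^{\kappa+A-h_-t}|\mu_z|\big)^{1/2}\le2^{(\kappa+A-h_-t+h_+t+3b)/2}\le2^{-b/2}.$$

For large $b$, the law of $S$ given $(M,G,\bar Z,Y_-)$ is therefore at mean total variation distance at most $\eta$ from uniform.

Fix a value of $(M,G,\bar Z)$ for which the conditional decoding error and the conditional mean distance sum to at most $1/50$. Now $U$ is uniform on an affine space $\mathcal A$, and $S$ is uniform on $G\mathcal A$. A proper affine subspace would be at distance at least $1/2$ from uniform, so $S$ is exactly uniform.

Encode $s$ by a uniform element of $\{u\in\mathcal A:Gu=s\}$. A layered deterministic automaton recognizes this set by storing the last $2b$ bits and the sum of $s$ and the part of $Gu$ read so far. Choosing each transition in proportion to its number of accepted completions turns it into an encoder of width $2^{3b}$.

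Fano's inequality gives

$$H(S\mid Y_+)\le h_2(1/50)+\kappa/50\le\kappa/4.$$

There is also a uniform $S'$, independent of $Y_-$, with $\mathbb P\{S'\ne S\}\le1/50$. Fano's inequality again gives

$$\kappa=H(S'\mid Y_-)\le H(S\mid Y_-)+H(S'\mid S)\le H(S\mid Y_-)+\kappa/4.\qquad∎$$

PROOF OF LEMMA 4.3. Give position $i$ its own parameter $\theta_i$. The derivative we want is the sum of the partial derivatives at $\theta_1=\dots=\theta_L=\theta$. In

$$I(S;Y)=I(S;Y_{\setminus i})+I(S;Y_i\mid Y_{\setminus i}),$$

only the second term depends on $\theta_i$.

Put $\mu=\mathbb E[(-1)^{W_i}\mid S,Y_{\setminus i}]$ and $\bar\mu=\mathbb E[\mu\mid Y_{\setminus i}]$. Their joint law does not depend on $\theta_i$. Let $\psi(x)$ be the entropy of the law $\frac{1+x}2N(0,\cdot)+\frac{1-x}2N(1,\cdot)$. This function is smooth on $[-1,1]$, and

$$I(S;Y_i\mid Y_{\setminus i})=\mathbb E[\psi(\theta_i\bar\mu)-\psi(\theta_i\mu)].$$

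The partial derivative is $\mathbb E[f(\bar\mu)-f(\mu)]$, where $f(x)=x\psi'(\theta x)$. Expand $f$ about $\bar\mu$. The linear term has mean zero and $f''$ is bounded, so the partial derivative is at most $C\,\mathbb E(\mu-\bar\mu)^2$.

On the other hand, $\mathbb P\{X_i=0\mid S,Y\}=F_{Y_i}(\theta\mu)$ and $\mathbb P\{X_i=0\mid Y\}=F_{Y_i}(\theta\bar\mu)$, where

$$F_y(x)=\frac{(1+x)N(0,y)}{(1+x)N(0,y)+(1-x)N(1,y)}.$$

Since $F_y'\ge\lambda^2/2$ and $\theta\ge1/4$, these two probabilities differ by at least $\lambda^2|\mu-\bar\mu|/8$. Sum over $i$. ∎

PROOF OF LEMMA 5.1. Let $P^*,Q^*$ be the noisy laws. Put $u=\ln(P^*(Y)/Q^*(Y))$ and $D^*=\mathbb E_Pu$. By data processing, $D^*\le D(P\|Q)$. Let $p_i,q_i$ be the laws of $Y_i$ given $Y_{\setminus i}$ under $P^*,Q^*$. By Lemma 3.2, it suffices to bound $\sum_i\mathbb E_PD(p_i\|q_i)$.

Take $g_i$ as in Lemma 3.1 and put $g=\sum_ig_i$. By (3) and $\ln x\le x-1$,

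$$\mathbb E_PD(p_i\|q_i)=\mathbb E_P\ln\frac{p_i(0)}{q_i(0)}-\mathbb E_P[ug_i]\le\mathbb E_P\Big[\frac{p_i(0)}{q_i(0)}-1\Big]-\mathbb E_P[ug_i].$$

Bayes' rule gives $\mathbb E_Q[g_i\mid Y]=\mathrm I_{\{Y_i=0\}}/q_i(0)-1$. So, for the joint law $R(x,y)=P^*(y)Q(x\mid y)$,

$$\sum_i\mathbb E_PD(p_i\|q_i)\le\mathbb E_R\,g-\mathbb E_P[ug].$$

Under either $P$ or $Q$, the $g_i$ are independent given $X$, have mean zero, and lie in intervals of length at most $1/\lambda$. The relative entropy of $R$ with respect to the law of $(X,Y)$ under $Q$ is $D^*$. The variational formula for relative entropy and Hoeffding's lemma give

$$\mathbb E_R\,g\le\inf_{s>0}\Big(\frac{D^*}s+\frac{sL}{8\lambda^2}\Big)=\frac{\sqrt{LD^*/2}}{\lambda}.$$

For the other term, note that $\mathbb E_P|u|\le D^*+2$, because $\mathbb E_Pe^{-u}=1$. Also $|ug|\le L^2\ln(1/\lambda)/\lambda$ always. By Hoeffding's inequality, $|g|$ exceeds $\sqrt{L\ln L}/\lambda$ with probability at most $2/L^2$. Hence

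$$|\mathbb E_P[ug]|\le\frac{(D^*+2)\sqrt{L\ln L}+2\ln(1/\lambda)}{\lambda}.$$

Adding the two bounds proves the lemma. ∎
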